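# Epistemic Characterizations of Stable Models: Interlaced Bilattices and Arbitrary Default Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loyer and Straccia proved that, over an infinitary distributive bilattice, an interpretation is a stable model of a logic program iff it is the Kripke-Kleene model of the program completed with its *support*, the part of the closed world assumption that can safely be added to it. We determine the exact range of this theorem: over a complete bilattice with negation, it holds for all programs iff the bilattice is interlaced.

Over interlaced bilattices we also remove the support and every minimality condition. A model is stable iff it is the only Clark-completion model of the program in which each body is conjoined with the value of its head. Both characterizations extend to all approximators of approximation fixpoint theory, and both have minimal-model versions for rules with arbitrary negation-free heads. Finally, for a monotone operator on a complete lattice, we replace the closed world assumption by any left modular hypothesis and characterize the resulting models by a Gelfond-Lifschitz iteration. For a constant hypothesis whose value is not left modular, this fails on a two-rule program.

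## 1 Introduction

The *stable models* of a logic program [12] are usually defined by freezing its negative literals and minimizing truth in what remains. Fitting [11] carried this definition over to *bilattices* [13], where values are ordered both by truth and by knowledge. Denecker, Marek and Truszczyński [6, 8] abstracted it into *approximation fixpoint theory*, which also covers default and autoepistemic logic [7].

Loyer and Straccia [19] found a description that treats positive and negative literals alike. They associate with a program $P$ and an interpretation $I$ a *support* $s_P(I)$, a many-valued form of the greatest unfounded set [26]. Their main theorem states that, over an infinitary distributive and interlaced bilattice,

$$I \text{ is a stable model of } P \quad\text{iff}\quad I=KK(P\oplus s_P(I)), \tag{1}$$

where $KK$ is the Kripke-Kleene model. In [20] they let the support be drawn from any interpretation $H$, the *hypothesis*, with stable models recovered when $H$ is everywhere false. Defaults other than falsehood also occur in parametrized semantics [18] and in revision programming [21]. We know of no counterpart of (1) for the general hypotheses of [20].

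The closest recent work is by Kettmann, Heyninck and Strass [16]. They show that, for normal fuzzy programs, the support-based well-founded model is the well-founded fixed-point of an approximator. They also observe that the operator they use does not characterize the other stable fixed-points. For disjunctive programs, Eiter, Leone and Saccà [9] characterize three-valued stable models by unfounded sets together with a reduct, and [15] gives an operator-based account.

Our aim is to find out how far (1) reaches and to strengthen it. We obtain four results.

1. *Exact scope.* Over a complete bilattice with negation, (1) holds for all programs iff the bilattice is interlaced. So distributivity is not needed, while every non-interlaced bilattice has a counterexample with three rules and one constant (Theorem 3.9).
2. *Uniqueness in place of minimality.* Over an interlaced bilattice, a model $I$ is stable iff it is the only solution of $Z=\Phi_P(Z)\wedge I$, where $\Phi_P$ is the immediate consequence operator. This comes from a theorem about any monotone operator on a complete semilattice and any hypothesis (Theorem 3.3).
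3. *Arbitrary hypotheses.* For monotone operators on complete lattices, (1) extends to every left modular hypothesis $H$, stability being defined by a Gelfond-Lifschitz iteration that starts at $H$. This includes all hypotheses over distributive bilattices. For constant hypotheses the condition is also necessary (Theorem 3.5).
4. *Other formalisms.* Under the closed world assumption, (1) holds for all approximators, including those defined only on consistent pairs (Theorem 3.7). Over interlaced bilattices, a version holds for arbitrary negation-free heads (Theorem 3.8).

Some ingredients are borrowed. Selecting a model by a uniqueness condition is familiar from causal theories [23]. Conjoining with the candidate model is related to the reduct of [10] and to grounded fixed-points [4]. The lattice median is classical [2], and our rule for limit stages is that of revision theory [14].

Section 2 fixes the definitions. Section 3 contains the results, with the necessity of interlacing proved in the appendix. Section 4 concludes.

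## 2 Preliminaries

### 2.1 Lattices

A *complete semilattice* is a non-empty poset $\langle K,\le_k\rangle$ in which every non-empty set has a meet, written $\otimes$, and every chain has a join. Every set with an upper bound then has a join, written $\oplus$. Two elements are *compatible* if their join exists. An equation involving $\oplus$ includes the assertion that the join exists. The set ${\downarrow}I=\{X:X\le_k I\}$ is a complete lattice, and ${\uparrow}I=\{Y:I\le_k Y\}$ is a complete semilattice.

We use two standard facts about a monotone operator $F$ [25, 22].

- On a complete lattice, $F$ has a least and a greatest fixed-point, reached by transfinite iteration from the bottom and from the top. The least one is also the least $X$ with $F(X)\le_k X$.
- On a complete semilattice, every $Y$ with $Y\le_k F(Y)$ lies below a fixed-point.

An element $H$ of a lattice is *left modular* (see [3]) if
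$$(X\oplus H)\otimes Y=X\oplus(H\otimes Y)\quad\text{whenever } X\le_k Y .$$
A lattice is modular iff all its elements are left modular. Distributive lattices are modular.

### 2.2 Bilattices

A *bilattice* is a set $\mathcal B$ with two complete lattice orders, $\le_t$ and $\le_k$, and an involution $\neg$ that reverses $\le_t$ and preserves $\le_k$. We assume nothing more. The meet, join, bottom and top are $\wedge,\vee,\mathtt f,\mathtt t$ for $\le_t$, and $\otimes,\oplus,\bot,\top$ for $\le_k$. The bilattice is *interlaced* if all four binary operations are monotone in both orders.

The *product* of complete lattices $L_1,L_2$ is $L_1\times L_2$, ordered by
$$(a,b)\le_t(x,y)\iff a\le x,\ b\le y;\qquad (a,b)\le_k(x,y)\iff a\le x,\ y\le b .$$
Thus $(a,b)\otimes(x,y)=(a\wedge x,b\vee y)$, $(a,b)\oplus(x,y)=(a\vee x,b\wedge y)$ and $\mathtt f=(0,0)$. In a product all four operations, including their infinitary versions, are monotone in both orders.

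It is known that interlaced bilattices are products [1]. We need a one-sided form of this fact, which belongs to the theory of compatible orders [5]. We include a proof for completeness.

**Lemma 2.1.** *If $\wedge$ and $\vee$ are $\le_k$-monotone, then $\langle\mathcal B,\le_t,\le_k\rangle$ is isomorphic to a product. In particular, $\mathcal B$ is interlaced.*

*Proof.* Let $L_1=\{u:u\le_t\top\}$ and $L_2=\{v:v\le_t\bot\}$, ordered by $\le_t$. Put $x_1=x\wedge\top$ and $x_2=x\wedge\bot$. From
$$x=(x\wedge x)\vee x_2\le_k x_1\vee x_2\le_k x_1\vee(x\wedge x)=x$$
we get $x=x_1\vee x_2$. So $x\mapsto(x_1,x_2)$ is an embedding for $\le_t$.

If $u\le_t u'$ in $L_1$, then $u=u\wedge u'\le_k\top\wedge u'=u'$. If $v\le_t v'$ in $L_2$, then $v'=\bot\wedge v'\le_k v\wedge v'=v$. Hence $x_1\le_t y_1$ and $y_2\le_t x_2$ together imply $x\le_k y$.

For the converse, note that $a\le_k b\le_k c$ implies $a\wedge c\le_t b$, because
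$$a\wedge c=(a\wedge c)\wedge a\le_k(a\wedge c)\wedge b\le_k(a\wedge c)\wedge c=a\wedge c .$$
Applying this to $x\le_k y\le_k\top$ and to $\bot\le_k x\le_k y$ shows that $x\le_k y$ implies $x_1\le_t y_1$ and $y_2\le_t x_2$.

Finally, let $u\in L_1$, $v\in L_2$ and $w=u\vee v$. By the second paragraph $v\le_k\mathtt f\le_k u$, so $v\le_k w\le_k u$. Therefore $w_1\le_t u$ and $w_2\le_t v$. The reverse inequalities are immediate, so the embedding is onto. ∎

### 2.3 Logic programs, interpretations and models

We work with ground programs. A *formula* is built from literals and members of $\mathcal B$ using $\wedge,\vee,\otimes,\oplus$. Conjunctions and disjunctions may be infinite, which accounts for quantifiers. A *program* $P$ has exactly one rule $A\leftarrow\varphi$ for each atom $A$. The programs of [19] take this form after grounding and merging rules with the same head.

An *interpretation* maps atoms to $\mathcal B$. Orders and operations apply pointwise, and $\mathtt f$ also denotes the everywhere false interpretation. For each rule $A\leftarrow\varphi$ put $\Phi_P(I)(A)=I(\varphi)$. Then $I$ is a *model* if $\Phi_P(I)\le_t I$, and a *cl-model* (Clark-completion model) if $\Phi_P(I)=I$. The $\le_k$-least cl-model, when it exists, is $KK(P)$.

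The programs $P\oplus I$ and $P\wedge I$ have the rules $A\leftarrow\varphi\oplus I(A)$ and $A\leftarrow\varphi\wedge I(A)$, respectively. The *reducts* $\varphi^I$ and $P^I$ replace each literal $\neg A$ by the constant $\neg I(A)$.

When $\mathcal B$ is interlaced, Lemma 2.1 lets us treat interpretations as pairs $(x,y)$ in a product. We write the value of $\varphi$ at $(x,y)$ as $(\varphi_1(x,y),\varphi_2(x,y))$.

**Lemma 2.2.** *Let $\mathcal B$ be interlaced. Then $I\mapsto I(\varphi)$ is $\le_k$-monotone. For $Z=(a,b)$ and $I=(x,y)$,*
$$Z(\varphi^I)=(\varphi_1(a,y),\varphi_2(x,b)).$$
*In particular, a negation-free formula $\psi$ has a value of the form $(\psi_1(a),\psi_2(b))$ at $Z$.*

*Proof.* By induction on $\varphi$, the value $Z(\varphi^I)$ is $\le_k$-monotone in $Z$ and $I$, $\le_t$-monotone in $Z$, and $\le_t$-antitone in $I$. Its first coordinate is therefore both monotone and antitone in $b$, and likewise in $x$, so it depends on neither. Replacing $b$ by $y$ and $x$ by $a$ gives $\varphi_1(a,y)$. The second coordinate is handled symmetrically. ∎

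### 2.4 Semantics of logic programs

#### 2.4.1 Stable models and stable fixed-points

An interpretation $I$ is a *stable model* of $P$ if it is the $\le_t$-least model of $P^I$.

By a *pair space* $K$ we mean either a product or the set $L^c=\{(x,y):x\le y\}$ of *consistent* pairs over a complete lattice $L$. Both are complete semilattices under $\le_k$. Let $\Phi=(\Phi_1,\Phi_2)$ be a $\le_k$-monotone operator on $K$. A fixed-point $(x,y)$ of $\Phi$ is *stable* if

- $x$ is the least $a$ with $(a,y)\in K$ and $\Phi_1(a,y)\le a$; and
- $y$ is the least $b$ with $(x,b)\in K$ and $\Phi_2(x,b)\le b$.

The *approximators* of [6] and [8] are $\le_k$-monotone operators on $L\times L$ and on $L^c$, respectively, and these are their stable fixed-points. By Lemma 2.2, the stable models of a program over an interlaced bilattice are the stable fixed-points of $\Phi_P$.

#### 2.4.2 Support and closed models

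The following notions are those of Loyer and Straccia [19, 20]. We only add compatibility, which is automatic in a lattice.

**Definition 2.3 (support, closed model).** Let $\Phi$ be an operator on a complete semilattice $K$, and let $H,I\in K$. An element $J$ is *safe* for $I$ if $J\le_k H$, $J$ is compatible with $I$, and $J\le_k\Phi(I\oplus J)$. The *support* $s(I)$ is the join of the safe elements. We call $I$ *$H$-closed* if it is the least solution of $X=\Phi(X)\oplus s(I)$.

For $\Phi=\Phi_P$ and $H=\mathtt f$ the support is $s_P(I)$, and being $\mathtt f$-closed is the right-hand side of (1).

The paper [19] also uses the limit $\Phi'_P(I)$ of the sequence $J_0=s_P(I)$, $J_{\alpha+1}=\Phi_P(J_\alpha)\oplus J_\alpha$, with joins at limit stages. If $\Phi_P$ is monotone, this limit is the least $X$ with $\Phi_P(X)\oplus s_P(I)\le_k X$. Hence
$$\Phi'_P(I)=KK(P\oplus s_P(I)). \tag{2}$$

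## 3 The epistemic characterization extended

Our argument has three parts. (i) Using the knowledge order alone, we reduce closedness to the unique solvability of one equation. (ii) We determine when an iteration from the hypothesis decides closedness. (iii) We return to the closed world assumption and derive the main theorem. Throughout, "monotone" refers to $\le_k$.

**Example 3.1 (running example).** Over the four-element bilattice $\{\mathtt f,\mathtt t,\bot,\top\}$, consider the following shortened form of Example 3 in [16]:
$$p\leftarrow p\vee q,\qquad q\leftarrow\neg q .$$
It has four cl-models, listed in Table 1. Exactly the stable ones have a single entry in the last column.

| $I$ | $(p,q)$ | stable | $s_P(I)$ | $KK(P\oplus s_P(I))$ | cl-models of $P\wedge I$ |
|---|---|---|---|---|---|
| $I_1$ | $(\bot,\bot)$ | • | $(\bot,\bot)$ | $I_1$ | $I_1$ |
| $I_2$ | $(\mathtt t,\bot)$ | | $(\bot,\bot)$ | $I_1$ | $I_1,I_2$ |
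| $I_3$ | $(\top,\top)$ | • | $(\mathtt f,\mathtt f)$ | $I_3$ | $I_3$ |
| $I_4$ | $(\mathtt t,\top)$ | | $(\mathtt f,\mathtt f)$ | $I_3$ | $I_3,I_4$ |

*Table 1: The running example.*

### 3.1 The median equation

Fix a complete semilattice $K$, a monotone operator $\Phi$ on it, and a hypothesis $H\in K$. Closedness splits into a test above $I$ and a test below $I$.

**Lemma 3.2.** *$I$ is $H$-closed iff $\Phi(I)=I$ and both of the following hold:*

- **(U)** *every $J$ that is safe for $I$ satisfies $J\le_k I$;*
- **(D)** *if $H\otimes I\le_k X\le_k I$ and $\Phi(X)\le_k X$, then $X=I$.*

*Proof.* If $\Phi(I)=I$, then $H\otimes I$ is safe. If (U) holds as well, it follows that $s(I)=H\otimes I$.

Let $I$ be closed. Then $s(I)\le_k I$, which is (U). Every safe $J$ satisfies $J\le_k\Phi(I\oplus J)=\Phi(I)$, so $I=\Phi(I)\oplus s(I)=\Phi(I)$. Thus $I$ is the least fixed-point of $X\mapsto\Phi(X)\oplus(H\otimes I)$ on ${\downarrow}I$, which gives (D).

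Conversely, assume the three conditions. Then $I$ solves $X=\Phi(X)\oplus s(I)$. Any solution $X$ satisfies $H\otimes I\le_k X\otimes I$ and $\Phi(X\otimes I)\le_k\Phi(X)\otimes\Phi(I)\le_k X\otimes I$. By (D), $I\le_k X$. ∎

In the running example, $I_2$ violates only (D) and $I_4$ violates only (U). The two tests can be merged by means of the *median*
$$m(X,Y,Z)=(X\otimes Y)\oplus(X\otimes Z)\oplus(Y\otimes Z),$$
which collects the knowledge shared by at least two of its arguments.

**Theorem 3.3.** *Let $\Phi$ be a monotone operator on a complete semilattice $K$, and let $H\in K$. Then $I$ is $H$-closed iff $\Phi(I)=I$ and $I$ is the only solution of*
$$Z=m(\Phi(Z),I,H). \tag{3}$$
*If $K$ is a complete lattice and $I$ is any fixed-point of $\Phi$, then the least solution of (3) is the least fixed-point of $X\mapsto\Phi(X)\oplus(H\otimes I)$, and the greatest solution is $I\oplus s(I)$.*

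*Proof.* By Lemma 3.2 we may assume $\Phi(I)=I$. Write $M(Z)$ for the right-hand side of (3). Since $\Phi$ maps each of ${\downarrow}I$ and ${\uparrow}I$ into itself,
$$M(X)=\Phi(X)\oplus(H\otimes I)\ \text{ for } X\le_k I,\qquad M(Y)=I\oplus(H\otimes\Phi(Y))\ \text{ for } Y\ge_k I. \tag{4}$$
These joins exist, being bounded by $I$ and by $\Phi(Y)$. So $M$ is a monotone operator on ${\downarrow}I$ and on ${\uparrow}I$, and $M(I)=I$.

Suppose that $I$ is closed and $Z=M(Z)$. Put $X=Z\otimes I$. Both $H\otimes I$ and $\Phi(Z)\otimes I$ lie below $Z$, and hence below $X$. In particular $\Phi(X)\le_k\Phi(Z)\otimes I\le_k X$, so (D) gives $I\le_k Z$. By (4), $Z=I\oplus J$ with $J=H\otimes\Phi(Z)$. This $J$ is safe, so (U) gives $Z=I$.

Suppose now that $I$ is the only solution. Any $X$ as in (D) satisfies $M(X)\le_k X$. It therefore lies above a solution, and so equals $I$. For any safe $J$, (4) gives $I\oplus J\le_k M(I\oplus J)$. So $I\oplus J$ lies below a solution, and $J\le_k I$.

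If $K$ is a complete lattice, $M$ is monotone on all of $K$. Its least fixed-point is in ${\downarrow}I$, where (4) identifies it. Its greatest fixed-point is in ${\uparrow}I$, so by (4) it has the form $I\oplus J$ with $J$ safe. As just shown, every element of this form lies below a solution. Hence the greatest solution is $I\oplus s(I)$. ∎

So the two constructions behind (1), Kripke-Kleene completion and support, yield the two extreme solutions of a single equation.

### 3.2 Models based on an arbitrary hypothesis

Let $K$ now be a complete lattice. The Gelfond-Lifschitz test starts from $\mathtt f$ and checks whether the reduct leads to $I$. To start from $H$ instead, we need a reduct that does not refer to the truth order.

**Definition 3.4 ($H$-stable model).** Put
$$R_I(Z)=\Phi(Z\otimes I)\oplus\bigl(H\otimes\Phi(Z\oplus I)\bigr),$$
and define, with $\lambda$ ranging over limit ordinals,
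$$Z_0=H,\qquad Z_{\alpha+1}=R_I(Z_\alpha),\qquad Z_\lambda=\bigoplus_{\alpha<\lambda}\ \bigotimes_{\alpha\le\beta<\lambda}Z_\beta .$$
We call $I$ *$H$-stable* if $Z_\alpha=I$ for all sufficiently large $\alpha$.

Since $R_I(I)=\Phi(I)$, every $H$-stable element is a fixed-point of $\Phi$.

The definition extends the usual one stage by stage. Take a program over an interlaced bilattice, a cl-model $I=(x,y)$, and $H=\mathtt f$. For $Z=(a,b)\le_t I$ we have $Z\otimes I=(a,y)\le_k(x,b)=Z\oplus I$. Hence, by Lemma 2.2,
$$R_I(Z)=(\Phi_1(a,y),\Phi_2(x,b))=\Phi_{P^I}(Z).$$
On a $\le_t$-increasing sequence, our limit rule gives the $\le_t$-join. So $(Z_\alpha)$ is the usual iteration towards the least model of $P^I$, and $\mathtt f$-stable means stable.

**Theorem 3.5.** *Let $\Phi$ be a monotone operator on a complete lattice $K$, and let $H\in K$.*

1. *Every $H$-closed element is $H$-stable.*
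2. *If $H$ is left modular, every $H$-stable element is $H$-closed.*

*Conversely, let $h$ be an element of a complete lattice $V$ that is not left modular. Then some two-rule program over $V$, using only $\otimes$, $\oplus$ and constants, has an $H$-stable model that is not $H$-closed, where $H$ is constantly $h$.*

*Proof.* 1. Let $I$ be closed. Since $\Phi(I)=I$, the monotone operator $R_I$ is given by (4) on ${\downarrow}I$ and on ${\uparrow}I$. By Theorem 3.3, its least and greatest fixed-points both equal $I$.

Run the recursion of Definition 3.4 from the bottom and from the top of $K$. This gives the usual increasing and decreasing iterations of $R_I$, both of which are eventually $I$. The successor and limit rules preserve order, so these two sequences enclose $(Z_\alpha)$.

2. Let $I$ be $H$-stable, so that $\Phi(I)=I$. We verify (U) and (D). In both inductions below the limit step is immediate.

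Let $J$ be safe. Then $J\le_k Z_0$, and $J\le_k Z_\alpha$ implies
$$J\le_k H\otimes\Phi(J\oplus I)\le_k H\otimes\Phi(Z_\alpha\oplus I)\le_k Z_{\alpha+1}.$$
Thus $J\le_k Z_\alpha$ for all $\alpha$, and so $J\le_k I$.

Let $X$ be as in (D). Left modularity gives $(X\oplus H)\otimes I=X\oplus(H\otimes I)=X$. We have $Z_0\le_k X\oplus H$. If $Z_\alpha\le_k X\oplus H$, then $Z_\alpha\otimes I\le_k X$, and therefore
$$Z_{\alpha+1}\le_k\Phi(X)\oplus H\le_k X\oplus H .$$
It follows that $I\le_k X\oplus H$, whence $I=(X\oplus H)\otimes I=X$.

For the converse, choose $u\le_k v$ in $V$ such that
$$x:=u\oplus(h\otimes v)\ <_k\ y:=(u\oplus h)\otimes v .$$
Then $h\otimes y\le_k x$ and $y\le_k x\oplus h$. Consider the program
$$p\leftarrow(p\otimes y)\oplus x\oplus q,\qquad q\leftarrow\bot$$
and its cl-model $I=(y,\bot)$. The cl-model $(x,\bot)$ violates (D), so $I$ is not $H$-closed.

On the other hand, $\Phi(H\otimes I)=(x,\bot)$ and $\Phi(H\oplus I)=(y\oplus h,\bot)$, so $Z_1=(x\oplus h,\bot)$. Now $Z_1\ge_k I$ and $\Phi(Z_1)=I$. Hence $Z_\alpha=I$ for all $\alpha\ge2$. ∎

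Left modularity of an interpretation can be checked atom by atom. Consequently, the two notions agree for all monotone operators on $V$-valued interpretations and all hypotheses iff $V$ is modular.

**Example 3.6.** Take the product $[0,1]\times[0,1]$ with $\neg(x,y)=(1-y,1-x)$, and abbreviate $(c,c)$ to $c$. Let $H$ assign $0.5$ to both atoms of
$$A\leftarrow A\vee\neg B,\qquad B\leftarrow B\wedge0.3 .$$
Let $I$ assign $0.7$ to $A$ and $0.3$ to $B$. The sequence of Definition 3.4 is as follows.

| | $Z_0$ | $Z_1$ | $Z_2=Z_3$ |
|---|---|---|---|
| $A$ | 0.5 | 0.5 | 0.7 |
| $B$ | 0.5 | 0.3 | 0.3 |

So $I$ is $H$-closed. The cl-model assigning $0.9$ to $A$ and $0.3$ to $B$ produces the same sequence, and hence is not $H$-closed.

### 3.3 Models based on the closed world assumption

We now take $H=\mathtt f$ and begin with arbitrary operators.

**Theorem 3.7.** *Let $\Phi$ be a monotone operator on a pair space $K$, and let $I\in K$. The following are equivalent:*

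1. *$I$ is a stable fixed-point of $\Phi$;*
2. *$I$ is $\mathtt f$-closed;*
3. *$\Phi(I)\le_t I$, and $I$ is the only solution in $K$ of $Z=\Phi(Z)\wedge I$.*

*Proof.* Each statement implies $\Phi(I)=I$. For the third, this is because $I=\Phi(I)\wedge I$ means $I\le_t\Phi(I)$. So let $I=(x,y)$ be a fixed-point. For $W=(a,b)$,
$$m(W,I,\mathtt f)=(a\wedge x,b\vee y)\oplus(0,b)\oplus(0,y)=W\wedge I .$$
Thus 2 and 3 are equivalent by Theorem 3.3. It remains to match (D) and (U) with the two clauses of stability.

The elements between $\mathtt f\otimes I=(0,y)$ and $I$ are the pairs $(a,y)$ with $a\le x$. For these, $\Phi_2(a,y)\ge y$ holds automatically. So (D) says that no $a<x$ has $\Phi_1(a,y)\le a$. This is equivalent to the first clause, since whenever $a$ satisfies that inequality, so does $a\wedge x$.

The safe elements are the pairs $(0,z)$ with $(x,y\wedge z)\in K$ and $\Phi_2(x,y\wedge z)\le z$. Condition (U) says that all of them have $y\le z$.

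Assume the second clause and let $(0,z)$ be safe. Since also $\Phi_2(x,y\wedge z)\le\Phi_2(x,y)=y$, we obtain $\Phi_2(x,y\wedge z)\le y\wedge z$. Hence $y\le z$.

Conversely, assume (U), and let $(x,b)\in K$ satisfy $\Phi_2(x,b)\le b$. Then $(x,y\wedge b)\in K$ and $\Phi_2(x,y\wedge b)\le b$. So $(0,b)$ is safe, and $y\le b$. ∎

The theorem applies to the approximators of default and autoepistemic logic [7], an extension suggested in [19]. It also applies to ultimate approximators [8], and it characterizes all stable fixed-points of the fuzzy approximators of [16, 17].

We next relax the syntax of rules. Let $\mathcal B$ be interlaced. A *generalized program* is any set of rules $\psi\leftarrow\varphi$, where $\varphi$ is a formula and $\psi$ is a negation-free formula. Interpretations range over a fixed pair space $K$, consisting either of all interpretations or, when $\mathcal B=L\times L$, of the consistent ones.

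A *model* $I$ satisfies $I(\varphi)\le_t I(\psi)$ for every rule. We call $I$ *stable* if it is a $\le_t$-minimal model of $P^I$. For disjunctive programs and three-valued interpretations, these are Przymusinski's partial stable models [24]. We extend the remaining notions as follows.

- $J$ is *safe* for $I$ if $J\le_k\mathtt f$, $J$ is compatible with $I$, and $\mathtt f\otimes J(\psi)\le_k(I\oplus J)(\varphi)$ for every rule. For ordinary programs this agrees with Definition 2.3.
- $X$ is *saturated* if $X(\varphi)\le_k X(\psi)\oplus\mathtt f$ for every rule.
- $P\wedge I$ consists of the rules $\psi\leftarrow\varphi\wedge I(\psi)$.

There need not be a greatest safe interpretation, as $p\vee q\leftarrow\mathtt t$ shows, so maximal ones take its place.

**Theorem 3.8.** *For a generalized program $P$ over an interlaced bilattice and $I\in K$, the following are equivalent:*

1. *$I$ is stable;*
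2. *for some $S$ that is $\le_k$-maximal among the interpretations safe for $I$, the interpretation $I$ is $\le_k$-minimal among the saturated $X\ge_k S$;*
3. *$I$ is a model of $P$ and a $\le_t$-minimal model of $P\wedge I$.*

*Proof.* Let $I=(x,y)$, and put
$$N_1=\{a:(a,y)\in K,\ \varphi_1(a,y)\le\psi_1(a)\text{ for all rules}\},$$
$$N_2=\{b:(x,b)\in K,\ \varphi_2(x,b)\le\psi_2(b)\text{ for all rules}\}.$$
Then $I$ is a model of $P$, or equivalently of $P^I$, iff $x\in N_1$ and $y\in N_2$. We show that each statement is equivalent to
$$x\text{ is a minimal element of }N_1\quad\text{and}\quad y\text{ is a minimal element of }N_2. \tag{5}$$

*Statement 1.* If $I$ is a model, $a\in N_1$ and $b\in N_2$, then $(a,y)$ and $(x,b)$ are models of $P^I$ by Lemma 2.2. So 1 implies (5). Conversely, assume (5) and let $(a,b)\le_t I$ be a model of $P^I$. Then $a\in N_1$, so $a=x$. Then $b\in N_2$, so $b=y$.

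*Statement 2.* A pair $(a,b)$ is saturated iff $\varphi_1(a,b)\le\psi_1(a)$ for all rules. Suppose that 2 holds with $S=(0,u)$. Then $y\le u$, and $(x,u)$ is saturated because $\varphi_1(x,u)\le\varphi_1(x,y)$. Since $S\le_k(x,u)\le_k I$, minimality forces $u=y$. So only $S=(0,y)$ can witness 2.

For $z\le y$, the pair $(0,z)$ is safe iff $z\in N_2$. Hence $(0,y)$ is maximal safe iff $y$ is minimal in $N_2$. For $a\le x$, the pair $(a,y)$ is saturated iff $a\in N_1$. Hence $I$ is minimal among the saturated interpretations above $(0,y)$ iff $x$ is minimal in $N_1$.

*Statement 3.* If $a\in N_1$ and $b\in N_2$, then $(a,y)$ and $(x,b)$ are models of $P\wedge I$. Indeed, in the coordinate shared with $I$, the conjunct $I(\psi)$ ensures the required inequality. So 3 implies (5).

Conversely, assume (5). Then $I$ is a model of $P$ and of $P\wedge I$. Let $(a,b)\le_t I$ be a model of $P\wedge I$. We have $\varphi_1(a,y)\le\varphi_1(a,b)$ and $\varphi_1(a,y)\le\varphi_1(x,y)\le\psi_1(x)$, so
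$$\varphi_1(a,y)\le\varphi_1(a,b)\wedge\psi_1(x)\le\psi_1(a).$$
Thus $a\in N_1$, and $a=x$. Next, $\varphi_2(x,b)\le\varphi_2(x,y)\le\psi_2(y)$, so
$$\varphi_2(x,b)=\varphi_2(x,b)\wedge\psi_2(y)\le\psi_2(b).$$
Thus $b\in N_2$, and $b=y$. ∎

We can now state the main theorem, which concerns the ordinary programs of Section 2.3.

**Theorem 3.9 (stable model characterization and its converse).** *Let $\mathcal B$ be a bilattice.*

**(a)** *If $\mathcal B$ is interlaced, then for every program $P$ and interpretation $I$ the following are equivalent:*

1. *$I$ is a stable model of $P$;*
2. *$I=KK(P\oplus s_P(I))$;*
3. *$I=\Phi'_P(I)$;*
4. *$I$ is a model of $P$ and the only cl-model of $P\wedge I$;*
5. *$I$ is a model of $P$ and a $\le_t$-minimal model of $P\wedge I$.*

**(b)** *If $\mathcal B$ is not interlaced, then for some $b\in\mathcal B$ and $\circ\in\{\wedge,\vee\}$ the program*
$$P=\{\,p\leftarrow\neg q,\quad q\leftarrow\neg p,\quad r\leftarrow(\neg q)\circ b\,\}$$
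*has a stable model $I$ that is not the $\le_k$-least cl-model of $P\oplus s_P(I)$.*

*Hence (1) holds for all programs over $\mathcal B$ iff $\mathcal B$ is interlaced.*

Part (a) follows from Theorems 3.7 and 3.8 and Equation (2). Here we use that $P^I$ has a least model, so the two definitions of stability agree. Part (b) is proved in Appendix A.

**Example 3.10.** Let $L$ be the lattice of subspaces of $\mathbb R^2$, and put $\neg(x,y)=(y^\perp,x^\perp)$ on $L\times L$. This bilattice is interlaced but not distributive, so it is covered by part (a) and not by [19]. Ginsberg's bilattice for default reasoning [13] is not interlaced, so it falls under part (b).

Uniqueness in statement 4 cannot be tested among two-valued interpretations alone. For $p\leftarrow p\vee\neg p$ and the non-stable model $I(p)=\mathtt t$, the other cl-models of $P\wedge I$ over four values assign $\bot$ or $\top$ to $p$.

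## 4 Conclusions

We have identified the algebraic conditions behind the epistemic view of stable models.

1. Under the closed world assumption, the characterization of Loyer and Straccia holds over exactly the interlaced bilattices. There, a model $I$ is stable iff $P\wedge I$ has $I$ as its only cl-model.
2. For a monotone operator and an arbitrary hypothesis, closedness of a fixed-point is always the unique solvability of the median equation. In a complete lattice it is also decided by iteration from the hypothesis, provided the hypothesis is left modular.

| Setting | Hypothesis | Characterization | Theorem |
|---|---|---|---|
| Monotone operator, complete semilattice | any | closed iff fixed-point and only solution of (3) | 3.3 |
| Monotone operator, complete lattice | left modular | closed iff $H$-stable | 3.5 |
| Monotone operator, pair space | $\mathtt f$ | closed iff stable fixed-point | 3.7 |
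| Negation-free heads, interlaced bilattice | $\mathtt f$ | stable iff minimal saturated above a maximal safe interpretation | 3.8 |
| Programs over a bilattice | $\mathtt f$ | (1) holds for all programs iff interlaced | 3.9 |

*Table 2: Summary of the characterizations.*

Our treatment of compound heads is limited to the closed world assumption. We leave open its extension to other hypotheses.

## Appendix A. Proof of Theorem 3.9(b)

We prove the contrapositive. Let $G$ be the set of all maps $z\mapsto z\wedge b$ and $z\mapsto z\vee b$ with $b\in\mathcal B$. For $g\in G$ let
$$P_g=\{\,p\leftarrow\neg q,\quad q\leftarrow\neg p,\quad r\leftarrow g(\neg q)\,\}.$$
The bodies of every reduct of $P_g$ contain no atoms. So the stable models of $P_g$ are its cl-models, namely the triples $I_a=(a,\neg a,g(a))$ with $a\in\mathcal B$.

Assume that all of these are $\mathtt f$-closed, for every $g\in G$. We show that $\mathcal B$ is interlaced. No monotonicity of $\Phi_{P_g}$ is assumed. We will use that $\neg$ is an automorphism of $\langle\mathcal B,\le_k\rangle$ exchanging $\mathtt f$ and $\mathtt t$.

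**Lemma A.1.** *$s(I_a)=\mathtt f\otimes I_a$.*

*Proof.* Closedness gives $s(I_a)\le_k I_a$, and $s(I_a)\le_k\mathtt f$ by definition. Conversely, $\mathtt f\otimes I_a$ is safe, because $I_a$ is a cl-model. ∎

**Lemma A.2.** *Let $u\le_k\mathtt f$ and $v\le_k\mathtt t$. If $u\le_k a\oplus v$ and $v\le_k a\oplus u$, then $u\oplus v\le_k a$.*

*Proof.* Take any $g\in G$ and put $J=(u,\neg v,\bot)$, so that $J\le_k\mathtt f$. The first two coordinates of $\Phi_{P_g}(I_a\oplus J)$ are $a\oplus v$ and $\neg(a\oplus u)$. Hence $J$ is safe, and $J\le_k I_a$ by Lemma A.1. This gives $u\le_k a$ and $v\le_k a$. ∎

**Lemma A.3.** *Every $a\in\mathcal B$ satisfies $a=(\mathtt f\otimes a)\oplus(\mathtt t\otimes a)$. Moreover, for $g\in G$ and $a\le_k e$,*
$$g(a)\le_k g(e)\oplus(\mathtt f\otimes g(a))\qquad\text{and}\qquad g(a)\le_k g(e)\oplus(\mathtt t\otimes g(a)).$$

*Proof.* Put $a_0=(\mathtt f\otimes a)\oplus(\mathtt t\otimes a)$, so that $a_0\le_k a$. Let $e\ge_k a_0$. Then $\mathtt f\otimes a\le_k e$ and $\mathtt f\otimes\neg a=\neg(\mathtt t\otimes a)\le_k\neg e$. By Lemma A.1, the triple
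$$\bigl(e,\ \neg e,\ g(e)\oplus(\mathtt f\otimes g(a))\bigr)$$
is therefore a cl-model of $P_g\oplus s(I_a)$. Since $I_a$ is closed, it lies $\le_k$-below this triple.

For $e=a_0$, the first coordinate gives $a=a_0$. For any $e\ge_k a$, the third coordinate gives the first inequality.

By De Morgan's laws, the map $z\mapsto\neg g(\neg z)$ also belongs to $G$. Apply the first inequality to this map and to $\neg a\le_k\neg e$:
$$\neg g(a)\le_k\neg g(e)\oplus(\mathtt f\otimes\neg g(a)).$$
Negating both sides gives the second inequality. ∎

*Proof of Theorem 3.9(b).* Let $g\in G$ and $a\le_k e$. Put $u=\mathtt f\otimes g(a)$ and $v=\mathtt t\otimes g(a)$. By Lemma A.3,
$$u\le_k g(a)\le_k g(e)\oplus v,\qquad v\le_k g(a)\le_k g(e)\oplus u,\qquad g(a)=u\oplus v .$$
Lemma A.2, with $g(e)$ in place of $a$, now yields $g(a)\le_k g(e)$. Thus $\wedge$ and $\vee$ are $\le_k$-monotone in each argument. By Lemma 2.1, $\mathcal B$ is interlaced. ∎
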